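# When Item Inference Is Ignored: The Worst-Case Loss of Social-Only Seeding on a Common Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The Social Item Graph of Hung et al. combines word of mouth with in-store recommendations, and their experiments show that seeds chosen with both effects in mind outperform seeds chosen for social influence alone. We study how large this advantage can be. In our setting a fixed number of items spread independently over the same directed network with the same probabilities. Recommendations act within each customer's own purchases and have depth at most $d$. With $n$ purchase nodes, the largest advantage is $n^{1/2}$ for $d=3$ and $n^{(2d-5)/(2d-3)}$ for every $d\ge5$, up to a factor $O(\log^2 n)$. The lower bounds use only a chain of single-source rules with any fixed positive confidence. The upper bounds allow rules with several sources and arbitrary weights. For $d=2$ and $d=4$ we place the exponent in $[1/4,1/3]$ and $[5/8,7/11]$. For $d=2$ it equals $1/4$ when every customer has total outgoing hazard at most one.

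## 1. Introduction

A customer who buys a film on a friend's advice may be shown the novel by the store, buy it, and recommend it in turn. Hung et al. [6] built the *Social Item Graph* (SIG) to capture such interactions and posed the *Social Item Maximization Problem* (SIMP) of selecting the best $k$ purchases as seeds. They proved that SIMP is NP-hard to approximate within $n^{1-\epsilon}$ and gave an $n$-approximation, Hyperedge-Aware Greedy (HAG). In their experiments HAG outperforms a baseline, SOC, that disregards item inference when selecting seeds.

How far can any algorithm improve on SOC? If the film and the novel travel over unrelated networks, large improvements are easy to arrange. Suppose instead that they travel over the same network with the same probabilities. The recommendation then opens no new route. It only gives each edge leaving a buyer of the film a second chance, so one might expect sales to grow by a constant factor.

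We show that second chances can accumulate to a polynomial factor, and we determine its exponent for all but two depths. Call the ratio between the optimal total adoptions with and without item inference the *inference gain*. Define the following exponents.

| depth $d$ | 2 | 3 | 4 | $d\ge5$ |
|---|---|---|---|---|
| lower exponent $\beta_d$ | $1/4$ | $1/2$ | $5/8$ | $(2d-5)/(2d-3)$ |
| upper exponent $\gamma_d$ | $1/3$ | $1/2$ | $7/11$ | $(2d-5)/(2d-3)$ |

Our contributions concern SIGs with a fixed number of items, a common network and depth at most $d$ (Definitions 1 and 2).

- We construct instances with inference gain $\Omega(n^{\beta_d})$, on which SOC loses this factor. They use one seed, an acyclic network and the rules $1\to2\to\dots\to d$ with any fixed positive confidence (Theorem 2).
- We prove that the gain is $O(n^{\gamma_d}\log^2n)$ for every network and every seed number (Theorem 1). Hence the construction has the optimal exponent for $d=3$ and all $d\ge5$. The bound also improves the ratio $n$ of [6] on this class, using ordinary influence maximization.
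- For depth two, as with the film and the novel, we prove that the exponent is exactly $1/4$ on networks with outgoing hazard at most one (Theorem 3). On general networks, depths two and four remain open.

Section 2 discusses earlier work, and Section 3 presents the model. Section 4 bounds the gain from above, and Section 5 gives the construction. Section 6 treats depth two under the hazard condition, and Section 7 concludes.

## 2. Related Work

Kempe et al. [9] showed that the spread of the Independent Cascade (IC) model is submodular, so that greedy selection achieves a constant ratio. Beyond submodularity, strong inapproximability is known for SIMP [6], for a later model with dynamic item relationships [14], and for nearly submodular influence functions [13]. These results concern the difficulty of finding good seeds. They do not measure what the interaction between items is worth.

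Lu et al. [11] and Banerjee et al. [2] study complementary items on one network. The sandwich method of [11] compares the objective with submodular surrogates and gives a ratio that depends on the instance. Our upper bound is a worst-case bound of this kind, with the social-only spread as the surrogate. In the models of [2, 11], an edge is tested once for all items. Every buyer then lies in a single IC cascade, so total adoption is at most the IC spread times the number of items. In an SIG each item tests the edge separately, and this causes the polynomial gain. We know of no earlier determination of its order.

Two of our tools have earlier sources. The estimate of pivotal edges in Lemma 2 adapts the fluctuation argument of Aizenman, Kesten and Newman [1]. Martingale, decision-tree and entropy forms of that idea appear in [7], [12] and [4], respectively. Lemma 5 starts from an inequality of Lemonnier et al. [10]. The new ingredients are the comparison of repeated cascades with a single cascade, its use from both ends of a chain of items, and the matching construction.

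## 3. Social Item Graph on a Common Network

### 3.1 Social Item Graph

Let $G=(V,E)$ be a directed network of $N\ge2$ customers with edge weights $p_e\in[0,1]$. Let $I$ be a list of $m$ items. The nodes of the SIG are the $n=mN$ purchases $(v,i)\in V\times I$.

**Definition 1.** A *common-network SIG* has hyperedges of two kinds and no others.

1. For every $(u,v)\in E$ and every item $i$, there is a *social edge* $(u,i)\to(v,i)$ of weight $p_{uv}$.
2. There is an arbitrary collection of *inference hyperedges* $\{(v,i):i\in U\}\to(v,j)$ with $U\ne\emptyset$. These hyperedges and their weights may differ between customers.

The general model of [6] also permits item-specific social weights and hyperedges whose sources mix several customers. We exclude both.

**Definition 2.** The SIG has *depth at most $d$* if the items can be assigned levels in $\{1,\dots,d\}$ so that every inference hyperedge has at least one source of lower level than its destination.

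Every acyclic set of rules has depth at most the number of items on its longest chain. The *$d$-item chain with confidence $q$* has $I=\{1,\dots,d\}$ and the inference hyperedges $(v,j)\to(v,j+1)$ of weight $q$, for all $v$ and all $j<d$.

### 3.2 Diffusion Process

We use the live-edge form of the process in [6]. Each hyperedge is live independently, with probability equal to its weight. Seeds are active, and a live hyperedge activates its destination once all its sources are active. The *total adoption* $\alpha(S)$ is the expected final number of active nodes for the seed set $S$. We write $\alpha_0(S)$ for the total adoption after all inference hyperedges are deleted.

Let $\omega$ be a random subgraph of $G$ that contains each edge $e$ independently with probability $p_e$. For $X\subseteq V$, let $R_\omega(X)$ be the set reachable from $X$, and let $R^-_\omega(X)$ be the set that can reach $X$. Both contain $X$. The IC spread is $\sigma(X)=\mathbb E|R_\omega(X)|$.

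Given $T\subseteq V$ and independent copies $\omega_1,\omega_2,\dots$ of $\omega$, define the *repeated cascade*
$$A_0=T,\qquad A_j=R_{\omega_j}(A_{j-1}).$$

## 4. Inference Gain

**Definition 3.** Given a seed number $k\ge1$, let $\mathrm{OPT}$ and $\mathrm{OPT}_0$ be the maxima of $\alpha$ and $\alpha_0$ over sets of at most $k$ nodes. The *inference gain* is $\mathrm{OPT}/\mathrm{OPT}_0$.

We model SOC as selecting a maximizer $S_0$ of $\alpha_0$ and receiving $\alpha(S_0)$. Since $\alpha(S_0)\ge\mathrm{OPT}_0$, the gain bounds the advantage of every algorithm over SOC. The next examples show what happens when either the common network or the depth bound is dropped.

**Example 1.** Take a complete $M$-ary tree of height $d$, directed away from the root. Let the edges entering depth $j$ carry only item $j$, with weight one. With the $d$-item chain, $q=1$ and $k=1$, we have $\mathrm{OPT}\ge M^d$ and $\mathrm{OPT}_0=M+1$. Item-specific networks thus allow gain $\Omega(n^{1-1/d})$, and $1-1/d>\gamma_d$ for every $d\ge2$.

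**Example 2.** Let two items trigger each other with weight one, so that the depth is not finite. Take the complete digraph with $p=0.9/N$, and let $k=1$. Then $\mathrm{OPT}_0\le\sum_{t\ge0}0.9^t=10$. With inference, the pair crosses each edge with probability $(1.8-o(1))/N$. A vertex of this supercritical random digraph reaches $\Omega(N)$ vertices in expectation [8], so the gain is $\Omega(n)$.

We first reduce total adoption to repeated cascades.

**Lemma 1.** *Consider a common-network SIG of depth at most $d$ and a nonempty set $S$ of at most $k$ seeds. Let $T$ be the set of customers in $S$, and put $\tau=\max\{\sigma(T),\max_v\sigma(\{v\})\}$. Then*
$$1\le\tau\le\mathrm{OPT}_0,\qquad \mathbb E|A_r|\le\tau^r\ \ (r\ge1),\qquad \alpha(S)\le2^m\,\mathbb E|A_d|.$$

*Proof.* Let $T_i$ be the customers seeded with item $i$. By subadditivity, $\sigma(T)\le\sum_i\sigma(T_i)=\alpha_0(S)$. A single seed at $v$ achieves $\sigma(\{v\})\ge1$. This proves the first claim. Subadditivity also gives $\sigma(X)\le\tau|X|$, and the second claim follows by induction from $\mathbb E|A_1|=\sigma(T)$.

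For the third, trace an active node $(v,j)$ back to a seed. At each step use the hyperedge that first activated the current node, and at an inference hyperedge choose a source of lower level. Read from the seed, the items encountered form a sequence $i_1,\dots,i_r=j$ of strictly increasing levels, so $r\le d$.

The customer $v$ is reached from $T$ by following the live social edges of $i_1$, then those of $i_2$, and so on. For a fixed sequence these $r$ graphs are independent, so the set reached has the law of $A_r$, and $A_r\subseteq A_d$. A sequence is determined by its set of items, so there are at most $2^m$ sequences. Summing over them proves the claim. ∎

### 4.1 The Value of a Second Chance

A cascade of size $s$ supplies $s$ seeds to the next cascade. The following lemma shows that they raise the probability of reaching a target by a factor of only about $\sqrt s$. Put $\Lambda=1+\sqrt{2\ln N}$.

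**Lemma 2.** *Let $X,Z\subseteq V$ with $X\ne\emptyset$, and let $s\ge1$. Let $A=R_\omega(X)$ and $A'=R_{\omega'}(A)$, where $\omega'$ is an independent copy of $\omega$. Then*
$$\Pr(A'\cap Z\ne\emptyset,\ |A|\le s)\le\Lambda\sqrt s\,\Big(\Pr(A\cap Z\ne\emptyset)+\frac1N\Big).$$

*Proof.* Let $H$ be the increasing event $A\cap Z\ne\emptyset$, and let $x=\Pr(H)$. If $x=0$, no path of positive weights joins $X$ to $Z$, and the left side is zero. Assume $x>0$. An edge $e$ is *pivotal* if changing $\omega_e\in\{0,1\}$ changes whether $H$ occurs.

*Step 1: only one edge of the second cascade matters.* Condition on $A=B$, where $B\cap Z=\emptyset$. Consider the last exit of a path from $B$. The set $A'$ meets $Z$ exactly when some $\omega'$-live edge $e=(w,u)$ leaves $B$ and some $\omega'$-live path inside $V\setminus B$ joins $u$ to $Z$.

The event $A=B$ depends only on the edges of $\omega$ with tails in $B$. Hence the edges inside $V\setminus B$ have the same conditional law in $\omega$ as in $\omega'$. In both graphs they are independent of the edges of $\omega'$ leaving $B$. We may therefore require the path to be $\omega$-live instead, without changing the probability. The edge $e$ is then pivotal. A union bound gives
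$$\Pr(A'\cap Z\ne\emptyset,\ H^c,\ |A|\le s)\le\sum_ep_e\Pr(e\text{ leaves }A,\ e\text{ pivotal},\ |A|\le s).\tag{1}$$

*Step 2: exploration.* Explore $\omega$ from $X$. At each step, examine the first unexamined edge, in a fixed order, from a reached customer to an unreached one. Stop when no such edge remains or when $\lfloor s\rfloor$ live edges have been found. Let $Q$ be the set of examined edges, and put
$$\xi=\sum_{e\in Q}(\omega_e-p_e).$$

If $|A|\le s$, at most $|A|-1<\lfloor s\rfloor$ live edges are found. Every edge leaving $A$ then lies in $Q$ and has $\omega_e=0$. Neither the event $e\in Q$ nor the pivotality of $e$ depends on $\omega_e$. The right side of (1) is thus at most
$$\sum_ep_e(1-p_e)\Pr(e\in Q,\ e\text{ pivotal})=\mathbb E[\xi\,\mathbf 1_H].$$
The equality follows term by term, by averaging over $\omega_e$ with the other edges fixed.

*Step 3: fluctuations.* Fix $\lambda>0$. The running product of $(1+\lambda)^{\omega_e}\exp(-\lambda p_e)$ over the examined edges is a supermartingale, because $(1+\lambda p)\exp(-\lambda p)\le1$. At most $s$ examined edges are live, and $\ln(1+\lambda)\ge\lambda-\lambda^2/2$. Therefore $\mathbb E\exp(\lambda\xi)\le\exp(\lambda^2s/2)$. Jensen's inequality yields
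$$\exp\big(\lambda\,\mathbb E[\xi\mid H]\big)\le\exp(\lambda^2s/2)/x.$$
Optimizing over $\lambda$ gives $\mathbb E[\xi\mid H]\le\sqrt{2s\ln(1/x)}$.

The probability in the lemma is consequently at most $x+x\sqrt{2s\ln(1/x)}$. The function $x\sqrt{\ln(1/x)}$ increases on $(0,1/2]$. Treating $x<1/N$ and $x\ge1/N$ separately, we find that it is at most $(x+1/N)\sqrt{\ln N}$. This gives the stated bound. ∎

### 4.2 Upper Bound

Lemma 2 also holds in the reversed network. We apply it to the first cascades leaving the seeds and to the last cascades entering a random target. The latter are iterates of the reverse reachable sets of [3].

**Theorem 1.** *For every $d\ge2$, every common-network SIG of depth at most $d$, and every $k\ge1$,*
$$\mathrm{OPT}\le11\cdot2^m\Lambda^4N^{\gamma_d}\cdot\mathrm{OPT}_0.$$
*In particular, for fixed $m$ the inference gain is $O(n^{\gamma_d}\log^2n)$.*

*Proof.* Take a nonempty optimal $S$, with $T$ and $\tau$ as in Lemma 1. It suffices to prove $\mathbb E|A_d|\le11\Lambda^4N^{\gamma_d}\tau$.

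Let $z$ be an independent uniform customer, and define
$$D_0=\{z\},\qquad D_j=R^-_{\omega_{d+1-j}}(D_{j-1}).$$
For each $0\le i\le d$, we have $z\in A_d$ if and only if $A_i\cap D_{d-i}\ne\emptyset$.

Fix $s\ge1$, to be chosen later, and put $s_1=s$ and $s_2=s^{3/2}$. For $f,g\in\{0,1,2\}$, let $F_f$ be the event that $|A_j|\le s_j$ for all $1\le j\le f$. Let $B_g$ be the event that $|D_j|\le s_j$ for all $1\le j\le g$. Put $(\theta_0,\theta_1,\theta_2)=(0,\tfrac12,\tfrac54)$.

*Removing cascades at one end.* For every random set $Z$ independent of $(\omega_1,\dots,\omega_{f+1})$,
$$\Pr(A_{f+1}\cap Z\ne\emptyset,\ F_f)\le\Lambda^fs^{\theta_f}\Big(\Pr(A_1\cap Z\ne\emptyset)+\frac fN\Big).\tag{2}$$
This is trivial for $f=0$ and is Lemma 2 for $f=1$. For $f=2$, condition on $Z$ and $\omega_1$, and apply Lemma 2 with $X=A_1$ and threshold $s_2$. This bounds the left side by
$$\Lambda s^{3/4}\big(\Pr(A_2\cap Z\ne\emptyset,\ F_1)+1/N\big),$$
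and the case $f=1$ completes the bound. After conditioning on $z$, the same argument proves the backward form of (2), with $D$ and $B$ in place of $A$ and $F$.

*Large cascades are rare.* Markov's inequality gives $\Pr(F_1^c)\le\tau/s$. Summing (2) with $f=1$ over all singletons $Z$ gives
$$\mathbb E\big[|A_2|\,\mathbf 1_{F_1}\big]\le\Lambda\sqrt s\,(\tau+1)\le2\Lambda\sqrt s\,\tau.\tag{3}$$
Hence $\Pr(F_1\setminus F_2)\le2\Lambda\tau/s$, and $\Pr(F_f^c)\le3\Lambda\tau/s$. Since $\mathbb E|D_1|=N^{-1}\sum_v\sigma(\{v\})\le\tau$, the same reasoning gives $\Pr(B_g^c)\le3\Lambda\tau/s$.

*Removing cascades at both ends.* Suppose $r=d-f-g\ge1$. Let $Z=D_{d-f-1}$ if $B_g$ holds, and $Z=\emptyset$ otherwise. This set depends only on $z,\omega_{f+2},\dots,\omega_d$. By (2),
$$\Pr(z\in A_d,\ F_f,\ B_g)\le\Lambda^2s^{\theta_f}\Big(\Pr(A_1\cap D_{d-f-1}\ne\emptyset,\ B_g)+\frac2N\Big).$$
The event on the right involves only $z$, $\omega_1$ and $\omega_{f+2},\dots,\omega_d$. We may therefore replace $\omega_1$ by $\omega_{f+1}$ in it. It becomes the event that $B_g$ holds and $Z'\cap D_{g+1}\ne\emptyset$. Here $Z'$ is the set reached from $T$ through the $r-1$ graphs $\omega_{f+1},\dots,\omega_{d-g-1}$ in order, with $Z'=T$ if $r=1$.

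The set $Z'$ is independent of $(z,\omega_{d-g},\dots,\omega_d)$, so the backward form of (2) applies. Moreover,
$$\Pr(Z'\cap D_1\ne\emptyset)=\mathbb E|A_r|/N\le\tau^r/N.$$
Thus $N\Pr(z\in A_d,F_f,B_g)\le\Lambda^4s^{\theta_f+\theta_g}(\tau^r+4)$. Adding the two exceptional events, we obtain
$$\mathbb E|A_d|\le6\Lambda\tau N/s+5\Lambda^4s^{\theta_f+\theta_g}\tau^r.\tag{4}$$

*Choice of parameters.* Put $h=\theta_f+\theta_g+r$ and $s=N^{1/h}$. If $\tau>s$, then $\mathbb E|A_d|\le N\le\tau N/s$. If $\tau\le s$, then $s^{\theta_f+\theta_g}\tau^r\le\tau s^{h-1}=\tau N/s$, and we use (4). In both cases $\mathbb E|A_d|\le11\Lambda^4\tau N^{1-1/h}$. Choose $f$ and $g$ as follows.

| $d$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| $(f,g)$ | $(1,0)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ |
| $h$ | $3/2$ | $2$ | $11/4$ | $d-3/2$ |

In every column $r\ge1$ and $1-1/h=\gamma_d$. ∎

**Corollary 1.** *For fixed $m$ and $d\ge2$, SIMP on common-network SIGs of depth at most $d$ has a randomized polynomial-time $O(n^{\gamma_d}\log^2n)$-approximation that never reads the inference hyperedges.*

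*Proof.* The function $\alpha_0$ is the IC spread on $m$ disjoint copies of $G$. With high probability, the greedy algorithm of [9] finds $S$ with $\alpha(S)\ge\alpha_0(S)\ge\mathrm{OPT}_0/2$. Apply Theorem 1. ∎

## 5. Construction of SIGs with Large Gain

Fix $d\ge2$ and $q\in(0,1]$, and use the $d$-item chain with confidence $q$. Constants in this section may depend on $d$ and $q$.

We use two standard facts. A binomial variable with mean $\mu$ has second moment at most $\mu^2+\mu$. The Paley–Zygmund inequality states that
$$\Pr(Y\ge\mathbb EY/2)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}$$
for every nonnegative $Y$ with $0<\mathbb EY^2<\infty$.

### 5.1 Relays

Our building block is a layered network in which each buyer produces about one buyer in the next layer. The number of buyers of item $j$ stays roughly constant from layer to layer. Each layer also creates new buyers of item $j+1$, and these accumulate.

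**Definition 4.** For integers $b\ge L\ge1$, a *$(b,L)$-relay* has layers $0,\dots,L$, each with $W=\lceil40/q\rceil\,bL^2$ customers. Every customer has an edge of weight $1-e^{-1/W}$ to every customer in the next layer.

**Lemma 3.** *Fix $j<d$ and $x$ buyers of item $j$ in layer $0$ of a $(b,L)$-relay, where $1\le x\le b$. Run the diffusion from these purchases using only the relay's social edges and the rule $j\to j+1$ in layers $1,\dots,L$. Let $Y_t$ be the number of buyers of item $j+1$ in layer $t$. Then*
$$\mathbb EY_t\ge\frac{qtx}4\quad(0\le t\le L),\qquad\Pr\Big(Y_L\ge\frac{qLx}8\Big)\ge\frac{q^2x}{512\,b}.$$

*Proof.* Let $X_t$ count the buyers of item $j$ in layer $t$, so $X_0=x$ and $Y_0=0$. Put $\varphi(y)=1-e^{-y}$. Given the layers up to $t$, each of $X_{t+1}$ and $Y_{t+1}$ is binomial with $W$ trials. Their success probabilities are, respectively,
$$\varphi(X_t/W)\qquad\text{and}\qquad\varphi(Y_t/W)+q\varphi(X_t/W)-q\varphi(X_t/W)\varphi(Y_t/W).$$
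Write $\mathbb E_t$ for the conditional expectation. Since $y-y^2/2\le\varphi(y)\le y$ for $y\ge0$,
$$X_t-\frac{X_t^2}{2W}\le\mathbb E_tX_{t+1}\le X_t,\qquad Y_t+qX_t-\frac{X_t^2+Y_t^2}W\le\mathbb E_tY_{t+1}\le Y_t+X_t.\tag{5}$$

Put $K=2bx$. The upper bounds in (5) give $\mathbb EX_t\le x$, $\mathbb EY_t\le tx$ and $\mathbb EX_t^2\le x^2+tx\le K$. They also give $\mathbb EY_t^2\le4t^2K$ by induction, since the triangle inequality for second moments implies
$$\mathbb EY_{t+1}^2\le\mathbb E(Y_t+X_t)^2+(t+1)x\le(2t+1)^2K+(t+1)K\le4(t+1)^2K.$$

The lower bounds in (5) now give $\mathbb EX_t\ge x-LK/(2W)\ge x/2$ and
$$\mathbb EY_{t+1}-\mathbb EY_t\ge\frac{qx}2-\frac{5L^2K}W\ge\frac{qx}4.$$
This proves the first claim. The second follows from Paley–Zygmund and $\mathbb EY_L^2\le8L^2bx$. ∎

### 5.2 Relays in Series

We use one relay for each rule. Their gains multiply, but their lengths must be limited to keep both the social-only spread and the network small.

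**Lemma 4.** *Let $M,L_1,\dots,L_{d-1}$ be positive integers. Put $P=\prod_jL_j$, $P_j=\prod_{i<j}L_i$ and $P'_j=\prod_{i>j}L_i$. Suppose that for $1\le j\le d-1$,*
$$L_j\le M,\qquad L_j^2\le MP_j,\qquad L_j^2\le MP'_j,\qquad L_j^4\le MP.\tag{6}$$
*Then there is an acyclic network with $\Theta(MP)$ customers in which $\sigma(\{v\})\le2dM$ for every $v$, while some single seed has total adoption $\Omega(MP)$.*

*Proof.* For $1\le j\le d-1$, let block $j$ be a $(b_j,L_j)$-relay with $b_j=\max\{P_j,L_j\}$, and let $W_j$ be its width. Block $0$ is a single customer $o$, and we set $b_0=L_0=P_0=1$. Block $d$ is a single layer of $W_d=MP$ customers, and we set $b_d=MP$ and $P_d=P$.

For $1\le j\le d$, join every customer in the last layer of block $j-1$ to every customer in the first layer of block $j$ by an edge of weight
$$\frac{b_j}{b_{j-1}L_{j-1}W_j}\le1.$$

*Size.* Relay $j$ has $O(b_jL_j^3)$ customers. The last two conditions in (6) give $b_jL_j^3=\max\{P_jL_j^3,L_j^4\}\le MP$. Block $d$ has $MP$ customers, so the total is $\Theta(MP)$.

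*Social-only spread.* Put $a_j=b_j/P_j\ge1$. Then $a_0=1$ and $a_d=M$. For $1\le j<d$, the first two conditions in (6) give $a_jL_j\le M$.

The weights from one customer to the next layer of the same relay sum to at most one. The weights from one customer in the last layer of block $j-1$ into block $j$ sum to $b_j/(b_{j-1}L_{j-1})=a_j/a_{j-1}$. Now count live paths in expectation. A customer in block $i\le j$ reaches at most $a_j/a_i\le a_j$ customers, on average, in any one layer of block $j$. Hence
$$\sigma(\{v\})\le1+\sum_{j=1}^{d-1}a_j(L_j+1)+M\le2dM.$$

*Total adoption.* Seed $(o,1)$. We claim that for each $0\le j<d$ there is a constant $c_j\in(0,1]$ with the following property. With probability at least $c_j$, at least $c_jb_jL_j$ customers in the last layer of block $j$ buy item $j+1$. This holds for $j=0$ with $c_0=1$.

Let $1\le j\le d$ and $c=c_{j-1}$. Condition on any outcome in blocks $0,\dots,j-1$ for which the event at $j-1$ holds. All later hyperedges are still independent. Each customer in the first layer of block $j$ independently receives item $j$ over a social edge, with probability at least
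$$1-\exp(-cb_j/W_j)\ge cb_j/(2W_j).$$
The number of these customers is binomial with mean $\mu\ge cb_j/2\ge c/2$. By Paley–Zygmund, it is at least $cb_j/4$ with probability at least $\mu/(4\mu+4)\ge c/12$.

If $j<d$, apply Lemma 3 to $x=\lceil cb_j/4\rceil\le b_j$ of these buyers. With conditional probability at least $q^2c/2048$, the last layer has at least $qcb_jL_j/32$ buyers of item $j+1$. Purchases ignored by Lemma 3 can only increase this count, so the claim holds for $j$.

If $j=d$, we have found $\Omega(MP)$ purchases with constant probability. ∎

**Theorem 2.** *Fix $d\ge2$ and $q\in(0,1]$. For infinitely many $n$ there is a common-network SIG, with an acyclic network and the $d$-item chain of confidence $q$, such that for $k=1$ every maximizer $S_0$ of $\alpha_0$ satisfies*
$$\frac{\mathrm{OPT}}{\mathrm{OPT}_0}\ge\frac{\mathrm{OPT}}{\alpha(S_0)}=\Omega(n^{\beta_d}).$$

*Proof.* Let $M$ be a twelfth power and put $L_j=M^{\ell_j}$, with the exponents below. The last row contains $d-5$ ones.

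| $d$ | $(\ell_1,\dots,\ell_{d-1})$ | $\ell=\sum_j\ell_j$ |
|---|---|---|
| 2 | $(1/3)$ | $1/3$ |
| 3 | $(1/2,\ 1/2)$ | $1$ |
| 4 | $(1/2,\ 2/3,\ 1/2)$ | $5/3$ |
| $\ge5$ | $(1/2,\ 3/4,\ 1,\dots,1,\ 3/4,\ 1/2)$ | $d-5/2$ |

Conditions (6) become
$$\ell_j\le1,\qquad2\ell_j\le1+\sum_{i<j}\ell_i,\qquad2\ell_j\le1+\sum_{i>j}\ell_i,\qquad4\ell_j\le1+\ell.$$
The first is immediate. The second holds because $\ell_1\le1/2$, a second entry is at most $3/4$ and follows $1/2$, and any later entry follows a sum of at least one. The third follows by symmetry. For the largest entry, the fourth is an equality when $d\le4$. It reads $3\le7/2$ when $d=5$, and $4\le d-3/2$ when $d\ge6$.

Take the network of Lemma 4. Add a separate star whose center has edges of weight one to $4dM$ leaves. The center has spread $4dM+1$, and every other customer has spread at most $2dM$. Thus $S_0$ is a purchase by the center, and $\alpha(S_0)\le d(4dM+1)$.

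On the other hand, $\mathrm{OPT}=\Omega(M^{1+\ell})$ and $n=\Theta(M^{1+\ell})$. The ratio is $\Omega(n^{\ell/(1+\ell)})$, and $\ell/(1+\ell)=\beta_d$ in every row. ∎

These instances are not computationally hard. With exact evaluation of $\alpha$, HAG examines the seed $(o,1)$ and so obtains total adoption $\Omega(n)$. It therefore beats SOC by $\Omega(n^{\beta_d})$. For $d=3$ and $d\ge5$, Theorem 1 shows that no algorithm can beat SOC by a larger power of $n$ on common-network SIGs of that depth with a fixed number of items. At these depths, rules with several sources yield no larger exponent than a plain chain.

## 6. Depth Two under Bounded Hazard

Following [10], the *hazard* of an edge is $\eta_{uv}=-\ln(1-p_{uv})$. A network has *outgoing hazard at most one* if $\sum_v\eta_{uv}\le1$ for every $u$. In such a network, a buyer passes an item to at most one friend on average.

**Lemma 5.** *If the outgoing hazard is at most one, then $\sigma(X)\le3\sqrt{N|X|}$ for every $X\subseteq V$.*

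*Proof.* Let $x_v=\Pr(v\in R_\omega(X))$. A customer $v\notin X$ is reached exactly when, for some $u$, the edge $(u,v)$ is live and $u$ is reached in $G-v$. For each $u$, this is an increasing event of probability at most $p_{uv}x_u$. By Harris's inequality [5], decreasing events are positively correlated under a product measure. As in [10], we obtain
$$1-x_v\ge\prod_u(1-p_{uv}x_u)\ge\prod_u(1-p_{uv})^{x_u}.$$
Hence $x_v+x_v^2/2\le-\ln(1-x_v)\le\sum_u\eta_{uv}x_u$.

Summed over $v\notin X$, the right side is at most $|X|+\sum_{v\notin X}x_v$. Thus $\sum_{v\notin X}x_v^2\le2|X|$. Cauchy–Schwarz gives $\sigma(X)\le|X|+\sqrt{2N|X|}\le3\sqrt{N|X|}$. ∎

**Theorem 3.** *Consider common-network SIGs of depth at most two with outgoing hazard at most one. For fixed $m$ and every $k$, the inference gain is $O(n^{1/4}\sqrt{\log n})$. For every fixed $q\in(0,1]$ and infinitely many $n$, the two-item chain on such a network has gain $\Omega(n^{1/4})$ for some $k$.*

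*Proof.* Take $T$ and $\tau$ from Lemma 1 for an optimal seed set. When $|A_1|>s$, Lemma 5 gives $\sigma(A_1)\le3\sqrt{N/s}\,|A_1|$. Together with (3), this yields
$$\mathbb E|A_2|\le2\Lambda\sqrt s\,\tau+3\sqrt{N/s}\,\tau.$$
Choose $s=\sqrt N$ and apply Lemma 1 to obtain the upper bound.

For the lower bound, take a single $(L,L)$-relay and $k=L$. Its outgoing hazard is at most one, and $n=\Theta(L^4)$. Without inference, each seed reaches at most one customer per layer in expectation, so $\mathrm{OPT}_0\le L(L+1)$. Now seed item $1$ at $L$ customers of layer $0$. Lemma 3 gives
$$\mathrm{OPT}\ge\sum_{t=1}^L\frac{qtL}4=\frac{qL^2(L+1)}8.$$
The gain is at least $qL/8=\Omega(n^{1/4})$. ∎

## 7. Conclusion

Item inference can improve total adoption by a polynomial factor even when all items spread with identical probabilities and the rules form a chain of small fixed confidence. For common-network SIGs with a fixed number of items, we determined the largest factor up to $O(\log^2n)$ at depth three and at every depth of five or more. We also determined it at depth two, up to $O(\sqrt{\log n})$, when the outgoing hazard is at most one.

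We have not determined the exponents at depths two and four on general networks. Both gaps come from the last condition in (6), which reflects that our relay needs about $L^4$ customers to gain a factor $L$. Whether a smaller network can do the same is open. So are the exponents for undirected networks and for rule sets in which every rule has at least two sources.
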